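\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\row}{\operatorname{row}}
\newcommand{\hT}{\widehat{\Theta}}

\title{Nine Filters per Channel:\\ Completeness of Selective $G$-Bispectral Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $G$-invariant layer should discard the action of a group $G$ and nothing else. The selective $G$-Bispectrum does so for a single nonsingular signal. In a network, however, it is applied separately to $K$ feature maps and discards one group element for each of them. We ask how many filters are needed for the whole layer to determine an input with $c$ channels up to one global transformation. We prove that almost every bank of $9c-8$ filters suffices, for every finite group, for all nonsingular inputs at once, and for every complete selection of coefficients that includes the power spectrum. This covers inputs whose feature maps are all singular, and it improves on the bound $2c|G|+1$ given by general embedding theorems. The number $9c-8$ is optimal: it is attained on the octahedral group, where the obstruction is chirality. The corresponding number for dihedral groups is $5c-4$. For commutative groups, $3c-2$ explicit filters suffice, which is also optimal.
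\end{abstract}

\section{Introduction}

An object is more than the list of its parts: it also matters how the parts are placed with respect to each other. A convolutional network detects parts with separate filters and then pools each feature map to become invariant. Even a pooling that loses nothing about the shape of one feature map forgets how two feature maps are aligned. This information can survive only through redundancy among the filters.

\paragraph{Selective $G$-Bispectrum} The $G$-Bispectrum determines a signal on a finite group up to translation, provided that its Fourier coefficients are invertible \cite{kakarala}. Sanborn and Miolane \cite{sanborn} built a pooling layer from the equivalent $G$-Triple Correlation ($G$-TC). Mataigne, Mathe, Sanborn, Hillar and Miolane \cite{source} then showed that a small selection of bispectral coefficients remains complete on commutative, dihedral and octahedral groups, and observed that the resulting layer classifies well with few filters. An implementation for further groups is described in \cite{library}.

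\paragraph{Limitations of channel-by-channel pooling} The completeness theorems of \cite{source} concern one feature map. Two obstacles separate them from a statement about the input. First, each feature map is recovered up to its own group element. Second, a nonsingular input need not have any nonsingular feature map. On a commutative group, for instance, each conjugate pair of frequencies can be hidden from $c-1$ filters. So for any bank of $K\le(c-1)|G|/2$ filters, some input with no missing frequency has a missing frequency in every feature map. Inverting the feature maps one by one therefore cannot lead to a bound independent of $G$.

\textbf{Contributions.} We show that such a bound exists and find its best value.
\begin{itemize}
\item For every finite group, $9c-8$ generic filters make the layer complete. This holds for the $G$-TC, the full $G$-Bispectrum, and every complete selective $G$-Bispectrum to which the $|G|$ scalars of the power spectrum are added. Without this addition, $20c$ filters suffice for the selections of \cite{source}.
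\item The value $9c-8$ is exact for a selection on the octahedral group $O$. For a selection on $O\times C_3$, no smaller bank is complete, however it is designed.
\item We obtain the sharp values $5c-4$ for generic filters on dihedral groups and $3c-2$ for designed filters on commutative groups.
\end{itemize}

\section{Background: $G$-Bispectrum and $G$-Convolution}

\paragraph{The $G$-Bispectrum} Let $G$ be a finite group. Fix unitary representatives $\rho$ of its complex irreps, of dimensions $d_\rho$, whose entries are algebraic numbers. The trivial irrep is $\rho_0$. We view a signal $\Theta:G\to\mathbb R$ as an element of the group algebra, so that its translate by $g$ is the product $\delta_g\Theta$. We write $\hT(\rho)=\sum_g\Theta(g)\rho(g)$, which is the adjoint of the coefficient $\mathcal F(\Theta)_\rho$ of \cite{source}. The bispectral coefficient of a pair $(\rho,\sigma)$ is
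\[
\beta(\Theta)_{\rho,\sigma}=\big[\hT(\rho)\otimes\hT(\sigma)\big]^\dagger C_{\rho,\sigma}\Big[\bigoplus_{\tau\in\rho\otimes\sigma}\hT(\tau)\Big]C_{\rho,\sigma}^\dagger ,
\]
where $C_{\rho,\sigma}$ is the unitary Clebsch--Gordan matrix. Each summand $\tau$ corresponds to a block row $P$ of $C_{\rho,\sigma}^\dagger$, which is a surjective intertwiner from $\rho\otimes\sigma$ to $\tau$. Knowing $\beta(\Theta)_{\rho,\sigma}$ is equivalent to knowing its \emph{components}
\[
B_P(\Theta)=\hT(\tau)^\dagger P\,\big[\hT(\rho)\otimes\hT(\sigma)\big].
\]

\paragraph{Complete selections} A signal is \emph{nonsingular} if every $\hT(\rho)$ is invertible.

\begin{definition}
A \emph{selection} is a set $S$ of pairs of irreps, and $\beta_S$ is the list of the corresponding coefficients. It is \emph{complete} if nonsingular signals with the same $\beta_S$ are translates of each other. It is \emph{sequential} if it contains $(\rho_0,\rho_0)$ and the irreps can be ordered, starting from $\rho_0$, so that each later $\tau$ either satisfies $(\rho_0,\tau)\in S$ or occurs in $\rho\otimes\sigma$ for a pair $(\rho,\sigma)\in S$ of earlier irreps.
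\end{definition}

The selections inverted in \cite{source} are sequential. We write $S^+$ for the union of $S$ and all the pairs $(\rho_0,\rho)$. The added coefficients $\beta(\Theta)_{\rho_0,\rho}=\hT(\rho_0)\,\hT(\rho)^\dagger\hT(\rho)$ form the power spectrum, multiplied by $\hT(\rho_0)$. They amount to $|G|$ scalars.

\paragraph{The $G$-Convolution} An input $f=(f_1,\dots,f_c)$ and a filter $\phi=(\phi_1,\dots,\phi_c)$ are tuples of $c$ signals. Their feature map is $(\phi*f)(g)=\sum_{j,x}\phi_j(g^{-1}x)f_j(x)$. An image whose pixels are permuted by $G$ is such an input, with one channel $g\mapsto f(gx_j)$ for each orbit representative $x_j$. For a bank of $K$ filters $\phi^1,\dots,\phi^K$, set
\[
F_\rho=\big[\widehat{f_1}(\rho)\ \cdots\ \widehat{f_c}(\rho)\big],\qquad
\Phi_{k,\rho}=\big[\widehat{\phi^k_1}(\rho)\ \cdots\ \widehat{\phi^k_c}(\rho)\big]^\dagger .
\]
These matrices have sizes $d_\rho\times cd_\rho$ and $cd_\rho\times d_\rho$, and $\Theta_k=\phi^k*f$ satisfies $\hT_k(\rho)=F_\rho\Phi_{k,\rho}$.

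\begin{definition}
An input is \emph{nonsingular} if every $F_\rho$ has rank $d_\rho$. Equivalently, its $|G|$ translates are linearly independent.
\end{definition}

For $c=1$ this is the hypothesis of \cite{source}, and one nonsingular filter loses nothing. \textbf{We assume $c\ge2$ from now on.}

\section{Method: A Complete Selective $G$-Bispectral Layer}

\paragraph{The layer} A selection and a filter bank define the map $f\mapsto\big(\beta_S(\phi^k*f)\big)_{k=1}^K$. We call this layer \emph{complete} if any two nonsingular inputs with the same output satisfy $f'=\delta_gf$ for a single $g\in G$. Let $K(S,c)$ be the least $K$ such that Lebesgue-almost every bank of $K$ filters gives a complete layer. Adding filters preserves completeness. Our main result is that Algorithm~\ref{alg} succeeds with probability one.

\begin{algorithm}[h]
\caption{Complete selective $G$-bispectral layer on any finite group}\label{alg}
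\begin{algorithmic}[1]
\STATE \textbf{Input}: a complete selection $S$ and the number of channels $c$.
\STATE Draw $K=9c-8$ filters with independent standard Gaussian entries.
\STATE \textbf{Return} the layer $f\mapsto\big(\beta_{S^+}(\phi^k*f)\big)_{k=1}^K$.
\end{algorithmic}
\end{algorithm}

\paragraph{Recovering the cross-channel coefficients} The alignment between channels is recorded by the matrices $B_P(f)=F_\tau^\dagger P\,[F_\rho\otimes F_\sigma]$. The layer sees only their compressions
\begin{equation}\label{eq:compress}
B_P(\Theta_k)=\Phi_{k,\tau}^\dagger\,B_P(f)\,\big[\Phi_{k,\rho}\otimes\Phi_{k,\sigma}\big].
\end{equation}
We show that these determine $B_P(f)$ without inverting any feature map. The power spectra first determine the row space of each $F_\rho$. In a suitable inner product on that space, a filter annihilates on average less than one third of the squared norm of any vector. A nonzero tensor with three factors therefore cannot escape all the filters.

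\section{Theory: Completeness of the Selective $G$-Bispectral Layer}

\paragraph{Known Theorems} If all cross-channel moments are kept, nonsingularity is enough.

\begin{theorem}[{\cite[Theorem III.1]{edidin}}]
A vector with linearly independent orbit in a representation of a finite group is determined, up to the group action, by its invariant tensors of orders two and three.
\end{theorem}

Here these tensors have on the order of $c^3|G|^2$ distinct entries. For channel-by-channel pooling, the theorem of Dym and Gortler \cite{dym} gives $K(S,c)\le2c|G|+1$ for complete $S$, because a generic filter separates any fixed pair of nonsingular orbits. We know of no better published bound on $K(S,c)$. Max $G$-pooling separates all orbits with $2c|G|$ generic filters \cite{cahill}, and sorted feature maps are treated in \cite{coorbit}. For sorted projections of $n$ points in $\mathbb R^c$, the number of filters needed to separate all orbits lies between order $(c-1)\log n$ and $n(c-1)+1$ \cite{sorting}. The prototype of these questions is phase retrieval, where $2c-1$ real or $4c-4$ complex generic measurements suffice \cite{bce,conca}.

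\paragraph{New Theorems} Our first result removes the dependence on the group.

\begin{theorem}\label{thm:main}
Let $S$ be a complete selection on a finite group. Then
\[
K(S^+,c)\le 9c-8 .
\]
If $S$ is also sequential, then $K(S,c)\le20c$. In both statements, only one of the two inputs being compared needs to be nonsingular.
\end{theorem}

The proof is in Appendices~\ref{app:generic}--\ref{app:main}. It combines three ideas from other settings. The dimension counts follow the pattern of \cite{bce,conca}. The property that we extract from generic filters is that of a subspace design \cite{xing,kopparty}. The passage from vectors to tensors is a case of the Faltings--W\"ustholz theorem on tensor products of filtered spaces \cite{faltings}. We prove that case by choosing an inner product, in the manner of Totaro \cite{totaro} and Forster \cite{forster}.

Small irreps allow smaller banks. We begin with commutative groups.

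\begin{theorem}\label{thm:comm}
Let $S$ be a complete selection on a commutative group. For any distinct reals $t_1,\dots,t_{3c-2}$, the filters $\phi^k_j=t_k^{\,j-1}\delta_e$ give a complete layer. For $G=C_n$ with $n\ge6$ and the selection $S$ of \cite{source}, no bank of fewer than $3c-2$ filters gives a complete layer, even with $S^+$.
\end{theorem}

See Appendix~\ref{app:comm}. On dihedral groups, an input can hide an orientation by flattening the two-dimensional Fourier coefficients of its feature maps.

\begin{theorem}\label{thm:dih}
Let $S$ be a complete selection on $D_n$, $n\ge3$. Then $K(S^+,c)\le5c-4$. Equality holds for the selection of \cite{source} and, when $n$ is odd, for the full $G$-Bispectrum.
\end{theorem}

See Appendix~\ref{app:dih}. The same phenomenon in dimension three shows that Theorem~\ref{thm:main} is optimal. The irreps $\rho_0,\dots,\rho_4$ of $O$ have dimensions $1,3,3,2,1$, with $\rho_1$ the representation by rotations. The greedy procedure of \cite[Algorithm 1]{source} can return
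\[
S_O=\{(\rho_0,\rho_0),\ (\rho_0,\rho_1),\ (\rho_1,\rho_1),\ (\rho_3,\rho_3)\}.
\]
This differs from the run reported there in its last pair.

\begin{theorem}\label{thm:oct}
The selection $S_O$ is complete, and $K(S_O^+,c)=9c-8$. On $O\times C_3$ there is a complete selection $S=S^+$ for which no bank of fewer than $9c-8$ filters gives a complete layer.
\end{theorem}

See Appendix~\ref{app:oct}.

\section{Comparison of invariant layers}

\paragraph{Number of filters} Table~\ref{tab} collects the bounds. Whenever $S$ has $\mathcal O(|G|)$ scalars, Algorithm~\ref{alg} has $\mathcal O(c|G|)$ outputs, proportional to the size of the input.

\begin{table}[h]
\centering
\begin{tabular}{||l|l|c|l||}
\hline
Group & Pooling and filters & Filters & Optimal for\\
\hline\hline
any & Max $G$-pooling, generic \cite{cahill} & $2c|G|$ & \\
any & $\beta_S$, generic, from \cite{dym} & $2c|G|+1$ & \\
\hline
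any & $\beta_{S^+}$, generic & $9c-8$ & $O$ and $O\times C_3$\\
any & sequential $\beta_S$, generic & $20c$ & \\
dihedral & $\beta_{S^+}$, generic & $5c-4$ & every $D_n$, $n\ge3$\\
commutative & $\beta_S$, explicit & $3c-2$ & every $C_n$, $n\ge6$\\
\hline
\end{tabular}
\caption{Sufficient numbers of filters, for a complete selection $S$. The bispectral rows concern nonsingular inputs. Optimality refers to the selections in Theorems~\ref{thm:comm}--\ref{thm:oct}.}\label{tab}
\end{table}

\paragraph{Typical and adversarial inputs} The factor nine is the price of a guarantee for every nonsingular input. For almost every input, $\beta_{S^+}$ and $c+1$ generic filters are enough. Indeed, the feature maps are then nonsingular, so an input with the same output has feature maps $\delta_{g_k}\Theta_k$. Any $c$ generic filters define a linear bijection. Hence $\Theta_1,\dots,\Theta_c$ are coordinates on the inputs, and $\Theta_{c+1}=\sum_{k\le c}\Theta_k\psi_k$ with fixed invertible $\psi_k$. It follows that $\sum_{k\le c}(\delta_{g_k}-\delta_{g_{c+1}})\Theta_k\psi_k=0$, which confines the input to a proper subspace unless all the $g_k$ agree.

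\section{Conclusion and Future works}

Channel-by-channel bispectral pooling preserves a nonsingular input up to one global transformation once there are $9c-8$ generic filters, whatever the group, and no smaller number works for all groups and selections. Three questions remain. For the full $G$-Bispectrum, we only know that the best universal number of generic filters per channel lies between $5$ and $9$. For sequential selections without the added power spectrum, it lies between $9$ and $20$. Finally, our theorems concern uniqueness: they provide neither a stability constant nor an efficient inversion when all feature maps are singular.

\appendix

\section{Background on generic filters}\label{app:generic}

Call a bank \emph{generic} if its $Kc|G|$ real entries are algebraically independent over $\mathbb Q$. Almost every bank is generic. The Fourier transform is an invertible linear map with algebraic coefficients, so the entries of all the $\Phi_{k,\rho}$ are then algebraically independent over $\overline{\mathbb Q}$. In Appendices~\ref{app:generic}--\ref{app:main} the bank is generic.

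\begin{lemma}\label{lem:count}
Let $\Psi_1,\dots,\Psi_N$ be $m\times d$ matrices whose entries are jointly algebraically independent. Let $\mathbb L\subset\mathbb C$ be an algebraically closed field of transcendence degree at most $t$ over $\mathbb Q$, and let $A$ be an $r\times m$ matrix of rank $r$ over $\mathbb L$. If each $A\Psi_k$ lies in a subvariety of $\mathbb C^{r\times d}$ defined over $\mathbb L$ and of codimension at least $e_k$, then $\sum_ke_k\le t$.
\end{lemma}

\begin{proof}
Complete $A$ to an invertible matrix over $\mathbb L$. This shows that the entries of $\Psi_k$ have transcendence degree at most $md-e_k$ over $\mathbb L$. Hence $Nmd\le t+\sum_k(md-e_k)$.
\end{proof}

For the rest of this appendix, fix $\rho$ and write $d=d_\rho$, $m=cd$ and $\Phi_k=\Phi_{k,\rho}$. Filter $k$ \emph{annihilates} a row vector $w$ if $w\Phi_k=0$.

\begin{lemma}\label{lem:design}
Let $W\subseteq\mathbb C^m$ be a space of rows of dimension $u\ge1$. Put $j_k=\dim\{w\in W:w\Phi_k=0\}$ and $\lambda=\frac1{Ku}\sum_kj_k$. Then
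\begin{equation}\label{eq:design}
\sum_kj_k(d-u+j_k)\le u(cd-u).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] A nonzero row is annihilated by at most $c-1$ filters.
\item[(b)] If $K>9(c-1)$ and $u\le d$, then $\lambda<1/3$.
\item[(c)] If $K\ge20c$, then $\lambda<9/40$ for $u\le d$, and $\lambda<11/20$ for $u\le2d$.
\end{enumerate}
The same statements hold for the conjugate matrices $\overline{\Phi_k}$.
\end{lemma}

\begin{proof}
Let $A$ be the reduced echelon basis of $W$. All but at most $u(m-u)$ of its entries are $0$ or $1$. The $u\times d$ matrix $A\Phi_k$ has rank $u-j_k$, a condition of codimension $j_k(d-u+j_k)$. Lemma~\ref{lem:count} gives \eqref{eq:design}, and the case $u=1$ gives (a).

By convexity, \eqref{eq:design} implies
\[
K\lambda\big(d-(1-\lambda)u\big)\le cd-u .
\]
If $u\le d$ and $\lambda\ge1/3$, then
\[
\tfrac K9(3d-2u)\le(c-1)d+(d-u)\le(c-1)(3d-2u),
\]
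which proves (b). The same inequality gives $K\lambda^2\le c$ for $u\le d$, and $K\lambda(2\lambda-1)\le c$ for $u\le2d$. Since $(9/40)^2>1/20$ and $\frac{11}{20}\cdot\frac1{10}>1/20$, part (c) follows. For the last assertion, replace $W$ by $\overline W$.
\end{proof}

Recall that if $\overline\rho$ is equivalent to $\rho$, then $\overline\rho=J\rho J^{-1}$ with $J$ symmetric or skew-symmetric. In the second case $\rho$ is called \emph{quaternionic}, and $d$ is even.

\begin{lemma}\label{lem:power}
Let $f,f'$ be inputs such that $F=F_\rho$ has rank $d$ and $F'=F'_\rho$ has a different row space. Suppose that their feature maps have the same matrix $\hT_k(\rho)^\dagger\hT_k(\rho)$ for $N$ filters. Then $N\le8(c-1)$. If $\rho$ is not quaternionic, then $N\le4(c-1)$.
\end{lemma}

\begin{proof}
We will use the inequality
\begin{equation}\label{eq:ratio}
\frac{2cd-x}{4d-x}\le c-1\qquad(0\le x\le2d),
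\end{equation}
which is equivalent to $(c-2)(2d-x)\ge0$.

\emph{Case 1: $\overline\rho$ is not equivalent to $\rho$.} The entries of the $\Phi_k$ and the $\overline{\Phi_k}$ are then jointly algebraically independent. Put $X=F^\dagger F-F'^\dagger F'$. The row space of $F^\dagger F$ is $\row F$, so $X=0$ would force $\row F=\row F'$. Thus $X$ has rank $r$ with $1\le r\le2d$. Let $\mathbb L$ be the algebraic closure of the field generated by its entries. Its transcendence degree is at most $r(2m-r)$, the dimension of the variety of matrices of rank at most $r$.

Write $X=A_1^\top A_2$ with $A_1,A_2$ of size $r\times m$ over $\mathbb L$. Each of the $N$ filters satisfies $(A_1\overline{\Phi_k})^\top(A_2\Phi_k)=0$. The pairs of $r\times d$ matrices satisfying this equation, with first member of rank $s$, form a set of dimension
\[
s(r+d-s)+(r-s)d\le rd+r^2/4.
\]
The codimension is therefore at least $r(4d-r)/4$. Apply Lemma~\ref{lem:count} with $A=A_1\oplus A_2$ and with $\Psi_k$ the matrix $\overline{\Phi_k}$ stacked on $\Phi_k$. This gives $N\le4(2cd-r)/(4d-r)\le4(c-1)$.

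\emph{Case 2: $\overline\rho=J\rho J^{-1}$.} A real signal satisfies $\hT(\rho)^\top J\,\hT(\rho)=\overline{\hT(\rho)^\dagger\hT(\rho)}\,J$. Hence the matrix $X=F^\top JF-F'^\top JF'$ satisfies $\Phi_k^\top X\Phi_k=0$ for the $N$ filters. As before, its rank $r$ satisfies $1\le r\le2d$. Define $\mathbb L$ from $X$ as in Case 1, and write $X=A^\top\Omega A$ over $\mathbb L$, with $\Omega$ a nondegenerate $r\times r$ form of the same symmetry as $J$.

The columns of $A\Phi_k$ lie in a maximal isotropic subspace of $\Omega$, of dimension $s=\lfloor r/2\rfloor$. These subspaces form a variety of dimension $\gamma=s(s-1)/2$ if $\Omega$ is symmetric and $r$ is even, and $\gamma=s(s+1)/2$ otherwise. So the condition on $A\Phi_k$ has codimension at least $(r-s)d-\gamma$. Using the dimensions of the varieties of symmetric and skew-symmetric matrices of rank at most $r$, we may apply Lemma~\ref{lem:count} with
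\[
\begin{array}{lll}
J\text{ symmetric:}& t=r(2m-r+1)/2,& e_k=r(4d-r+1)/8,\\[2pt]
J\text{ skew-symmetric:}& t=r(2m-r-1)/2,& e_k=r(4d-r-2)/8.
\end{array}
\]
In the first line, \eqref{eq:ratio} with $x=r-1$ gives $N\le4(c-1)$. In the second, $4d-r\ge2d\ge4$, so $4d-r-2\ge(4d-r)/2$. Then \eqref{eq:ratio} with $x=r$ gives $N\le8(c-1)$.
\end{proof}

\section{Tensors annihilated by every filter}\label{app:tensor}

\begin{lemma}\label{lem:scale}
Let $Y_1,\dots,Y_K$ be subspaces of $W=\mathbb C^u$. Suppose that $\sum_k\dim(Y_k\cap W')<\mu\dim W'$ for every nonzero subspace $W'$. Then $W$ has a Hermitian inner product for which the orthogonal projections $\Pi_k$ onto the $Y_k$ satisfy $\sum_k\Pi_k\prec\mu I$.
\end{lemma}

\begin{proof}
Discard the $Y_k$ that are zero, and let the columns of $A_k$ be a basis of $Y_k$. For positive definite $Q$, set
\[
\psi(Q)=\sum_k\log\det(A_k^\dagger QA_k)-\mu\log\det Q+\operatorname{tr}Q .
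\]
We show that $\psi$ attains its infimum. Take a minimizing sequence, with eigenvalues $q_1\le\dots\le q_u$. After passing to a subsequence, corresponding orthonormal eigenbases converge to a basis $v_1,\dots,v_u$. Let $W_i=\operatorname{span}(v_1,\dots,v_i)$, and let $I_k$ be the set of indices $i$ at which $\dim(Y_k\cap W_i)$ increases.

The space $Y_k$ has a basis with one vector in $W_i\setminus W_{i-1}$ for each $i\in I_k$. So, in the limit basis, the minor of $A_k$ with rows $I_k$ is nonzero. In the eigenbases of the sequence, this minor is eventually bounded away from zero. The Cauchy--Binet formula then gives
\[
\log\det(A_k^\dagger QA_k)\ge\sum_{i\in I_k}\log q_i-\mathcal O(1).
\]
Put $s_i=\mu i-\sum_k\dim(Y_k\cap W_i)$, which is positive by hypothesis. Summation by parts yields
\[
\psi(Q)\ge\sum_{i<u}s_i\log\frac{q_{i+1}}{q_i}+(q_u-s_u\log q_u)-\mathcal O(1).
\]
Since $\psi$ is bounded above along the sequence, $q_u$ stays in a compact subset of $(0,\infty)$ and the ratios $q_{i+1}/q_i$ stay bounded. A subsequence therefore converges to a positive definite minimizer $Q$.

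At this point the gradient vanishes: $\sum_kA_k(A_k^\dagger QA_k)^{-1}A_k^\dagger=\mu Q^{-1}-I$. For the inner product $x^\dagger Qy$ we have $\Pi_k=A_k(A_k^\dagger QA_k)^{-1}A_k^\dagger Q$. Hence $\sum_k\Pi_k=\mu I-Q\prec\mu I$.
\end{proof}

Fix irreps $\rho,\sigma,\tau$, not necessarily distinct, and spaces of rows $W_1\subseteq\mathbb C^{cd_\rho}$, $W_2\subseteq\mathbb C^{cd_\sigma}$, $W_3\subseteq\mathbb C^{cd_\tau}$. Let $R_{1,k},R_{2,k},R_{3,k}$ be the maps on these spaces given by right multiplication by $\Phi_{k,\rho}$, $\Phi_{k,\sigma}$ and $\overline{\Phi_{k,\tau}}$.

\begin{proposition}\label{prop:tensor}
Let $\dim W_1\le d_\rho$ and $\dim W_2\le d_\sigma$. Suppose that $T\in W_1\otimes W_2\otimes W_3$ satisfies $(R_{1,k}\otimes R_{2,k}\otimes R_{3,k})T=0$ for all $k$. Then $T=0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\dim W_3\le d_\tau$ and $K\ge9c-8$;
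\item[(ii)] $\dim W_3\le2d_\tau$ and $K\ge20c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(\mu_1,\mu_2,\mu_3)$ be $K(\frac13,\frac13,\frac13)$ in case (i) and $K(\frac9{40},\frac9{40},\frac{11}{20})$ in case (ii). By Lemma~\ref{lem:design}, applied to all subspaces of $W_i$, the kernels of the maps $R_{i,k}$ satisfy the hypothesis of Lemma~\ref{lem:scale} with $\mu=\mu_i$. Give each $W_i$ the resulting inner product. Let $\Pi_{i,k}$ be the orthogonal projection onto $\ker R_{i,k}$, acting on the $i$th tensor factor.

Each $R_{i,k}$ is injective on the orthogonal complement of its kernel, so $\prod_i(I-\Pi_{i,k})T=0$. For fixed $k$ the three projections commute, and hence $I-\prod_i(I-\Pi_{i,k})\preceq\sum_i\Pi_{i,k}$. If $T\ne0$, summing over $k$ gives the contradiction
\[
K\|T\|^2\le\sum_{i,k}\langle T,\Pi_{i,k}T\rangle<(\mu_1+\mu_2+\mu_3)\|T\|^2=K\|T\|^2.\qedhere
\]
\end{proof}

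\section{Completeness of the layer: all finite groups}\label{app:main}

\begin{lemma}\label{lem:transfer}
Let $f$ be nonsingular, with any number of channels including one, and suppose that $\row F'_\rho=\row F_\rho$ for all $\rho$. Then $f'=\Upsilon f$ for a real nonsingular signal $\Upsilon$. With $U_\rho=\widehat\Upsilon(\rho)$, the equality $B_P(f')=B_P(f)$ is equivalent to
\begin{equation}\label{eq:rel}
U_\tau^\dagger P\,[U_\rho\otimes U_\sigma]=P,
\end{equation}
that is, to $B_P(\Upsilon)=B_P(\delta_e)$.
\end{lemma}

\begin{proof}
There are unique matrices $U_\rho$ with $F'_\rho=U_\rho F_\rho$, and they are invertible. So there is a unique $\Upsilon:G\to\mathbb C$ with $f'=\Upsilon f$. Its complex conjugate has the same property, so $\Upsilon$ is real. For \eqref{eq:rel}, cancel the injective matrix $F_\tau^\dagger$ and the surjective matrix $F_\rho\otimes F_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
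Let $f$ be nonsingular, and let $f'$ be any input with the same output. We first treat $S^+$, with $K\ge9c-8$.

\emph{Step 1: the trivial irrep.} The coefficient $\beta_{\rho_0,\rho_0}$ is the cube of the real number $\hT(\rho_0)$. So every filter annihilates $F'_{\rho_0}-F_{\rho_0}$, and this row is zero by Lemma~\ref{lem:design}(a). By the same lemma, $\hT_k(\rho_0)\ne0$ for at least $K-(c-1)$ filters.

\emph{Step 2: the row spaces.} For those filters, $\beta_{\rho_0,\rho}$ determines $\hT_k(\rho)^\dagger\hT_k(\rho)$. Since $K-(c-1)>8(c-1)$, Lemma~\ref{lem:power} gives $\row F'_\rho=\row F_\rho$ for every $\rho$.

\emph{Step 3: the cross-channel coefficients.} Let $P:\rho\otimes\sigma\to\tau$ define a selected component. Consider the trilinear form
\begin{equation}\label{eq:T}
T(x,y,z)=z^\top\big(B_P(f')-B_P(f)\big)(x\otimes y).
\end{equation}
By Step 2, it lies in $\row F_\rho\otimes\row F_\sigma\otimes\row\overline{F_\tau}$. By \eqref{eq:compress}, it is annihilated by every $R_{1,k}\otimes R_{2,k}\otimes R_{3,k}$. Proposition~\ref{prop:tensor}(i) gives $T=0$.

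\emph{Step 4: one group element.} By Lemma~\ref{lem:transfer}, $f'=\Upsilon f$ with $\Upsilon$ nonsingular and $\beta_S(\Upsilon)=\beta_S(\delta_e)$. Since $S$ is complete, $\Upsilon=\delta_g$ for some $g\in G$.

Now let $S$ be sequential and $K\ge20c$. Only Step 2 changes. We prove $\row F'_\tau=\row F_\tau$ by induction along the ordering of the irreps. If $(\rho_0,\tau)\in S$, the argument above applies. Otherwise there is a selected component $P:\rho\otimes\sigma\to\tau$ with $\rho$ and $\sigma$ earlier. The form \eqref{eq:T} then lies in
\[
\row F_\rho\otimes\row F_\sigma\otimes\big(\row\overline{F_\tau}+\row\overline{F'_\tau}\big),
\]
so it vanishes by Proposition~\ref{prop:tensor}(ii). As $P[F_\rho\otimes F_\sigma]$ is surjective, $B_P(f)$ has the same column space as $F_\tau^\dagger$. The column space of $B_P(f')$ is contained in that of $F'^\dagger_\tau$, which has dimension at most $d_\tau$. The two row spaces are therefore equal.
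\end{proof}

\section{Completeness of the layer: commutative groups}\label{app:comm}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Let $f,f'$ be nonsingular inputs with the same output, and put $f[t]=\sum_jt^{j-1}f_j$ for real $t$. Then $\phi^k*f=f[t_k]$. Each entry of $\beta_S(f[t])-\beta_S(f'[t])$ is a polynomial of degree at most $3(c-1)$ with $3c-2$ roots, so it vanishes identically. The Fourier coefficients of $f[t]$ and $f'[t]$ are nonzero polynomials. For all but finitely many $t$, both signals are therefore nonsingular, and hence translates of each other. Some $g$ satisfies $f'[t]=\delta_gf[t]$ for infinitely many $t$, and comparing coefficients gives $f'=\delta_gf$.

For $C_n$, write $\rho_j=\rho_1^j$ with $\rho_1$ faithful. The selection $S^+$ consists of the pairs $(\rho_0,\rho_j)$ for all $j$ and $(\rho_1,\rho_j)$ for $1\le j\le n-2$. Given $K\le3(c-1)$ filters, split them into three classes of size at most $c-1$. For $j=1,2,3$, choose a nonzero row $F_{\rho_j}$ annihilated by class $j$, taking it real if $2j=n$. Since $n\ge6$, no two of these irreps are conjugate, so the three rows extend to a real nonsingular input $f$.

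Obtain $f'$ by negating $F_{\rho_j}$ for $3\le j\le n-3$. The only selected coefficients that can change are those of $(\rho_1,\rho_2)$ and $(\rho_1,\rho_{n-3})$. Both have modulus $|\hT_k(\rho_1)\hT_k(\rho_2)\hT_k(\rho_3)|=0$, so the outputs agree. A translation from $f$ to $f'$ would fix $F_{\rho_1}$ and hence be trivial, whereas $F'_{\rho_3}=-F_{\rho_3}$.
\end{proof}

\section{Completeness of the layer: dihedral groups}\label{app:dih}

The lower bounds for generic banks rest on the following observation.

\begin{lemma}\label{lem:open}
Let $N=d^2(c-1)$. For all $(\Phi_1,\dots,\Phi_N)$ in a nonempty open set of tuples of real $cd\times d$ matrices, there is a real $d\times cd$ matrix $F$ of rank $d$ with $\det(F\Phi_k)=0$ for every $k$.
\end{lemma}

\begin{proof}
Write $F=[I\ Z]$, and index the $N$ matrices by the positions $(i,j)$ of the entries of $Z$. Let $\Phi_{ij}$ select the first $d$ columns of $F$, with the $i$th replaced by the $j$th column of $Z$. Then $\det(F\Phi_{ij})=Z_{ij}$. By the implicit function theorem, the solution $Z=0$ persists for all nearby tuples.
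\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dih}]
We take the irreps of $D_n$ real. They have dimension at most two.

\emph{Upper bound.} Let the bank be generic with $K\ge5c-4$, and follow the proof of Theorem~\ref{thm:main}. Step 2 holds because $K-(c-1)>4(c-1)$ and no irrep is quaternionic. For Step 3, suppose that $T\ne0$, and let $W_1,W_2,W_3$ be the smallest spaces with $T\in W_1\otimes W_2\otimes W_3$. Put $j_{i,k}=\dim\ker R_{i,k}$. When $\dim W_i=2$, inequality \eqref{eq:design} reads $\sum_kj_{i,k}^2\le4(c-1)$. Up to order, the dimensions of the $W_i$ fall into three cases.

\begin{itemize}
\item $(1,1,1)$. Every filter annihilates one of three nonzero rows, so $K\le3(c-1)$.
\item $(2,2,1)$. Here $T=X\otimes w$ with $X$ of rank two. At most $c-1$ filters annihilate $w$. Each other filter annihilates $X$, so it has $j_{1,k}+j_{2,k}\ge2$, and thus $j_{1,k}^2+j_{2,k}^2\ge2$. There are at most $4(c-1)$ of these, and $K\le5(c-1)$.
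\item $(2,2,2)$. By the classification of complex $2\times2\times2$ tensors, there are bases in which $T$ is
\[
x_1y_1z_1+x_2y_2z_2\qquad\text{or}\qquad x_2y_1z_1+x_1y_2z_1+x_1y_1z_2 .
\]
Let $N$ filters have some $j_{i,k}=0$. If, say, $j_{3,k}=0$, then $R_{1,k}\otimes R_{2,k}$ annihilates the coefficients of both $z_1$ and $z_2$. In either normal form, the filter must then annihilate at least two of the six basis vectors. Lemma~\ref{lem:design}(a) gives $N\le3(c-1)$. These $N$ filters have $\sum_ij_{i,k}^2\ge2$, and the others have $\sum_ij_{i,k}^2\ge3$. Hence $3K-N\le12(c-1)$, and $K\le5(c-1)$.
\end{itemize}
Each case contradicts $K\ge5c-4$.

\emph{Lower bound.} Let $\rho_1,\rho_2,\dots$ be the two-dimensional irreps, with $\rho_1$ faithful, and let $\varepsilon=\det\rho_1$. Apart from pairs containing $\rho_0$, the selection of \cite{source} consists of the pairs $(\rho_1,\rho_j)$. In its extension $S^+$, and in the full $G$-Bispectrum for odd $n$, a component that involves $\varepsilon$ an odd number of times involves $\varepsilon,\rho_j,\rho_j$ in some order. The corresponding invariant trilinear form is a multiple of $z\det(x,y)$, so the component equals $\hT(\varepsilon)\det\hT(\rho_j)\,P$.

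Take $K=5(c-1)$. Choose a real row $F_\varepsilon\ne0$ annihilated by the first $c-1$ filters. Real signals have arbitrary real Fourier coefficients. So, by Lemma~\ref{lem:open}, for a nonempty open set of banks we can choose each $F_{\rho_j}$ of rank two with $\det(F_{\rho_j}\Phi_{k,\rho_j})=0$ for the other $4(c-1)$ filters. Extend these choices to a nonsingular input $f$, and obtain $f'$ by negating $F_\varepsilon$. The outputs agree. Since $F'_{\rho_1}=F_{\rho_1}$ and $f'\ne f$, the inputs are not translates.
\end{proof}

\section{Optimality: octahedral groups}\label{app:oct}

\subsection{The group $O$}

We take the irreps real, with $\rho_1(O)$ the signed permutation matrices of determinant one. Identify $\rho_1\otimes\rho_1$ with the $3\times3$ matrices. The diagonal matrices give $\rho_0\oplus\rho_3$, the symmetric matrices with zero diagonal give $\rho_2$, and the skew-symmetric matrices give $\rho_1$. Moreover $\rho_3\otimes\rho_3=\rho_0\oplus\rho_3\oplus\rho_4$. The intertwiner $P_\times:\rho_1\otimes\rho_1\to\rho_1$ is a multiple of the cross product, so
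\begin{equation}\label{eq:det}
M^\top P_\times[M\otimes M]=\det(M)\,P_\times\qquad\text{for all }M\in\mathbb C^{3\times3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oct}, first part]
Take two nonsingular signals with the same $\beta_{S_O}$, and let $\Upsilon$ and $U_\rho$ be given by Lemma~\ref{lem:transfer}. The first two pairs of $S_O$ show that $U_{\rho_0}=1$ and that $U=U_{\rho_1}$ is orthogonal. For a selected pair, \eqref{eq:rel} says that
\begin{equation}\label{eq:block}
U_\rho\otimes U_\sigma=C_{\rho,\sigma}\Big[\bigoplus_\tau(U_\tau^\dagger)^{-1}\Big]C_{\rho,\sigma}^\dagger .
\end{equation}
So $M\mapsto UMU^\top$ preserves the diagonal matrices, and $U$ is a signed permutation matrix. By \eqref{eq:rel} and \eqref{eq:det}, $\det U=1$. Thus $U=\rho_1(g)$ for some $g\in O$. Equation \eqref{eq:block}, applied to $(\rho_1,\rho_1)$ and then to $(\rho_3,\rho_3)$, gives $U_\tau=\tau(g)$ for every $\tau$. Hence $\Upsilon=\delta_g$, and $S_O$ is complete.

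Theorem~\ref{thm:main} gives $K(S_O^+,c)\le9c-8$. Now take $K=9(c-1)$. By Lemma~\ref{lem:open}, for a nonempty open set of banks there is a nonsingular input $f$ with $\det\hT_k(\rho_1)=0$ for all $k$. Obtain $f'$ by negating $F_{\rho_1}$. The only selected component that involves $\rho_1$ an odd number of times is that of $P_\times$, and it vanishes in every feature map by \eqref{eq:det}. So the outputs agree. A translation from $f$ to $f'$ would require $\rho_1(g)=-I$, which is not a rotation.
\end{proof}

\subsection{The group $O\times C_3$}

\begin{proof}[Proof of Theorem~\ref{thm:oct}, second part]
Let $\omega$ be a nontrivial character of $C_3$. The irreps are the $\rho_i\otimes\omega^j$. Put $\pi=\rho_1\otimes\omega$. Let $S$ consist of $(\pi,\pi)$, $(\rho_3,\rho_3)$, and the pairs $(\rho_0,\rho)$ and $(\omega,\rho)$ for all $\rho$.

To see that $S$ is complete, apply Lemma~\ref{lem:transfer} again. The pairs $(\rho_0,\rho)$ show that $U_{\rho_0}=1$ and that every $U_\rho$ is unitary. The pairs $(\omega,\rho)$ give $U_{\omega\otimes\rho}=U_\omega U_\rho$, so $U_\omega^3=1$. After a translation in $C_3$ we have $U_\omega=1$, and then $U_{\rho_i\otimes\omega^j}=U_{\rho_i}$. The relations of $(\pi,\pi)$ become those of $(\rho_1,\rho_1)$, and the first part applies.

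Consider any bank of $K\le9(c-1)$ filters. By the Cauchy--Binet formula, $\det(F\Phi_{k,\pi})$ is a linear form in the Pl\"ucker coordinates of $\row F$. The Grassmannian of three-dimensional subspaces of $\mathbb C^{3c}$ is a projective variety of dimension $9(c-1)$, so these $K$ forms have a common zero on it. Since $\overline\pi$ is not equivalent to $\pi$, every complex $3\times3c$ matrix occurs as $F_\pi$ for a real input. There is therefore a real nonsingular input $f$ with $\det\hT_k(\pi)=0$ for all $k$.

Obtain $f'$ by negating the coefficients at the three irreps $\rho_1\otimes\omega^j$. This input is real and nonsingular. The only selected component that changes sign is that of $P_\times:\pi\otimes\pi\to\overline\pi$. Since $\hT_k(\overline\pi)^\dagger=\hT_k(\pi)^\top$, equation \eqref{eq:det} shows that it vanishes in every feature map. So the outputs agree. As before, no group element acts by $-I$ in $\rho_1$, and $f'$ is not a translate of $f$.
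\end{proof}

\end{document}
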